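# LADDER: Adaptivity Lower Bounds for Deterministic, Order-Based Consistent Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

MapReduce frameworks for monotone submodular maximization under a cardinality constraint $k$ rely on a *consistent* subroutine: elements that it rejects one at a time must also be rejected together. GREEDY is consistent but takes $k$ adaptive rounds. Dey, Chen and Kuhnle reach polylogarithmic adaptivity by sharing random permutations of the ground set among the machines.

We show that no deterministic *order-based* algorithm, one that sees its input as an ordered list with a value oracle, can do the same with polynomially many queries. If it is consistent and has any constant ratio on all finite instances, it needs $\Omega(k)$ rounds on instances of size $\mathrm{poly}(k)$. GREEDY is therefore optimal in this class. If the guarantees are required only for ground sets of size at most $k^6$, every constant ratio above $1/(p+1)$ still needs $\Omega(k^{1/p})$ rounds, which is linear for ratios above $1/2$. Both bounds extend to algorithms that read element names from an unbounded range.

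## 1 Introduction

Let $f:2^{\mathcal N}\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$ and $n=|\mathcal N|$. Submodular maximization under a cardinality constraint (SMCC) asks for a set attaining
$$\mathrm{OPT}=\max\{f(S):S\subseteq\mathcal N,\ |S|\le k\}.$$
An algorithm has adaptivity $r$ if its value queries form $r$ rounds, each depending only on the answers from earlier rounds. Two issues meet when such an algorithm runs inside a distributed system.

**Issue 1. Consistency.** The frameworks of Barbosa et al. [3, 4] run a subroutine on random parts of the data. Their analysis rests on the following property, which GREEDY has when ties go to the earliest element. We write $A+b$ for $A\cup\{b\}$.

**Property 1** (Consistency). If $A,B\subseteq\mathcal N$ are disjoint and $b\notin\mathrm{ALG}(A+b)$ for every $b\in B$, then $\mathrm{ALG}(A\cup B)=\mathrm{ALG}(A)$.

This is the form in Lemma 1 of [9] and in the extended version [7], for algorithms that never report failure.

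**Issue 2. Shared randomness.** Dey, Chen and Kuhnle [9] build their algorithms R-DASH and G-DASH on a low-adaptive subroutine LAG; its threshold procedure is corrected in [7]. Their main device is a vector $\mathbf q$ of random permutations of the whole ground set, common to all machines. GREEDY needs only one arbitrary order.

**Question.** Can a deterministic algorithm with a constant ratio be consistent and use $o(k)$ adaptive rounds?

**Technical Challenges.** The known lower bound for a constant ratio is $\Omega(\log n/\log\log n)$ [2]. The polynomial bound of Li, Liu and Vondrák [11] needs a ratio polynomially close to $1-1/e$. Since randomized algorithms solve every instance quickly, a hard distribution for our question must depend on the algorithm.

There is an analogy with the greedy maximal independent set, which is P-complete for a worst-case order [8] and highly parallel for a random one [5]. Those results concern one selection rule. We must handle every rule with Property 1, including rules that do not choose elements sequentially.

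**Table 1:** Adaptivity with polynomially many queries. "Consistent" in the last two rows means deterministic, order-based and consistent.

| Reference | Algorithms | Ratio | Adaptivity |
|---|---|---|---|
| GREEDY | deterministic, consistent | $1-1/e$ | $k$ |
| LAG [7, 9] | shared random permutations | $1-1/e-\varepsilon$ | $O_\varepsilon(\log k\log n)$ |
| [2] | all | constant | $\Omega(\log n/\log\log n)$ |
| Theorem 1 | consistent for $n\le k^6$ | constant $>1/(p+1)$ | $\Omega(k^{1/p})$ |
| Theorem 2 | consistent for all $n$ | any constant | $\Omega(k)$ |

**Model.** The ground set is linearly ordered. An *order-based* algorithm run on $A\subseteq\mathcal N$ sees $A$ as the list $1,\dots,|A|$ and queries $f$ only on subsets of $A$. It returns at most $k$ elements of $A$. It may depend arbitrarily on $k$, and its computation is unrestricted.

**Contributions.**

- We answer the question negatively for order-based algorithms, at every constant ratio (Theorem 2). Returning $O(k)$ elements does not help, since this gives a constant ratio for the larger budget.
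- We prove a polynomial bound for algorithms that need to work only on ground sets of polynomial size (Theorem 1). It is tight for every constant ratio in $(1/2,1-1/e]$.
- We extend both bounds to randomness attached to list positions, and to algorithms that read unbounded names (Section 5).

To our knowledge, these are the first adaptivity lower bounds derived from Property 1.

## 2 Stable Sets and Ladder Instances

Both proofs run ALG on a fixed *seed* instance and then hide its output among copies of that output. Consistency forces ALG to find the hidden copy. Through Section 4, ALG is deterministic, order-based and consistent with ratio $\alpha$. We take $k$ large and put $\gamma=k^{-3}$.

### 2.1 Stable Sets

Let $S=\mathrm{ALG}(\mathcal N)$, and let $S'$ be a proper subset of another instance $\mathcal N'$. An element $b\in\mathcal N'\setminus S'$ *imitates* $w\in\mathcal N\setminus S$ if an order isomorphism $S'+b\to S+w$ sends $b$ to $w$ and preserves the value of every subset.

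**Lemma 1.** If every $b\in\mathcal N'\setminus S'$ imitates some $w\in\mathcal N\setminus S$, then $\mathrm{ALG}(\mathcal N')=S'$.

*Proof.* By Property 1 with $|B|=1$, deleting a rejected element leaves the output unchanged. Hence $S$ is *stable*: $\mathrm{ALG}(S)=\mathrm{ALG}(S+w)=S$ for all $w\notin S$. As ALG is order-based, $\mathrm{ALG}(S')=\mathrm{ALG}(S'+b)=S'$ for all $b\notin S'$. Apply Property 1. ∎

This local description of the output is familiar from violator spaces [6].

### 2.2 Ladders

A set is *small* if it has at most $k+1$ elements. A *ladder* is an ordered set with nondecreasing heights $h\ge0$ and a *label* $\lambda(X)$ for each nonempty small subset $X$, where $|\lambda(X)-h(\max X)|\le\gamma$. Define
$$g_h(X)=\min_{t\ge0}\big(t+|\{v\in X:h(v)>t\}|\big),$$
$$g_\lambda(X)=\min\Big\{|X|,\ \min_{v\in X}\big(\lambda(X_{\le v})+|X_{>v}|\big)\Big\}.$$
These agree when $\lambda(X)=h(\max X)$, so in general they differ by at most $\gamma$.

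Two ladders $L,R$ give an instance. List $L$ in increasing order, then $R$ in decreasing order. For small $X$ let
$$f(X)=\psi(|X|)+g_\lambda(X\cap L)+g_\lambda(X\cap R),$$
where $\psi(i)=8\gamma\sum_{0\le j<i}\max\{k+2-j,0\}\le1$. For larger $X$, use $g_h$ in place of $g_\lambda$.

If $v$ follows all of $Y$, call the label of $Y+v$ *idle* when $g_h(Y)<h(v)-2$.

**Lemma 2.** The function $f$ is monotone and submodular. A term with an idle label never attains the minimum defining $g_\lambda$.

*Proof.* The function $g_h$ is monotone. If $t\le t'$ are minimizers for $X,X'$, using $t$ for $X\cap X'$ and $t'$ for $X\cup X'$ proves submodularity. Passing to $g_\lambda$ changes $f$ by at most $2\gamma$, and only on small sets. For small $X$, the term $\psi$ gives slack at least $8\gamma$ in both
$$f(X+u)\ge f(X)\quad\text{and}\quad f(X+u)+f(X+v)\ge f(X)+f(X+u+v).$$
This proves the first claim.

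If $X_{\le v}=Y+v$ has an idle label, its term exceeds
$$g_h(Y)+2-\gamma+|X_{>v}|\ge g_h(X)+1-\gamma>g_\lambda(X).\qquad∎$$

In both seeds, $R$ is a copy of $L$, and the last $k+1$ elements of $L$ have height $2k$. In a small set, each element of height $2k$ contributes exactly $1$ to $g_\lambda$. Thus $\mathrm{OPT}\ge k$. From now on, $S$ denotes the output on the seed.

**Lemma 3.** The last element of $L$ is not in $S$.

*Proof.* Otherwise, take the maximal run of consecutive elements of $\mathcal N$ that lies in $S$ and contains it. The run and its two neighbors have height $2k$. Shift the run one place left to obtain $S'\ne S$. The vacated element imitates the right neighbor, and every other element outside $S'$ imitates itself. Lemma 1 gives $\mathrm{ALG}(\mathcal N)=S'$, a contradiction. ∎

### 2.3 Blow-ups

We argue about $L$; the arguments for $R$ are mirror images. Each proof cuts the sequence $S\cap L$ into *clusters*. A cluster $C$ has height $y(C)=h(\min C)$, and its elements have heights within $\gamma$ of this value.

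Let $H_L,H_R$ be the greatest cluster heights on the two sides, or $0$ for an empty side. Since $f(S)\ge\alpha k$,
$$H_L+H_R\ge\alpha k-2.\tag{1}$$
This is our only use of the approximation ratio.

A *key* of $C$ is a set $Y$ contained in earlier clusters with $g_y(Y)\ge y(C)-3$, where $g_y$ uses cluster heights. Equivalently, for every $t\ge0$,
$$\text{at least } y(C)-t-3\text{ elements of }Y\text{ lie in clusters higher than }t.\tag{2}$$

A *blow-up* deletes $\mathcal N\setminus S$ and keeps $S\cap R$ with its labels. It replaces each cluster $C$ of $L$ by one or more consecutive copies, all of height $y(C)$. Their labels will be specified. Let $\pi$ map copied elements to their originals. A choice $\sigma$ of one copy per cluster gives a copy $S_\sigma$ of $S$. Elements outside $S_\sigma$ are *foreign*.

## 3 Ground Sets of Polynomial Size

**Motivation.** LAG uses the size of the ground set as a parameter. Could a deterministic algorithm exploit a known polynomial bound on this size?

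**Description.** The seed has $L=\{1,\dots,3k^5\}$, heights $h(v)=\min\{v/k^4,2k\}$ and labels $\lambda(X)=h(\max X)$. Clusters are maximal runs of consecutive integers in $S\cap L$. By Lemma 3, a cluster $C\not\ni1$ has left and right neighbors $w_C^-,w_C^+\in L\setminus S$. Their heights are within $\gamma$ of $y(C)$.

**Theorem 1.** Fix integers $p,d\ge1$ and $\alpha>1/(p+1)$. Suppose that, on all instances with at most $k^6$ elements, a deterministic order-based algorithm is consistent, has ratio $\alpha$, and makes at most $k^d$ queries in $r$ rounds. Then $r=\Omega(k^{1/p})$.

**Overview of Proof.** Consistency makes $S$ spend one element per unit of height. Low adaptivity makes it spend another at each of about $\log_r k$ scales.

Choose some *active* clusters, none containing $1$. Make $k$ copies of each active cluster and one of every other cluster. Given $\sigma$, label $Y+v$ as follows, where the last element $v$ is a copy of $u\in C$.

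1. Suppose $Y$ has at least two elements in copies of $C$. The label is $h(u)$ if one of them is in the same copy as $v$, and $h(w_C^+)$ otherwise.
2. Suppose $Y$ has at most one such element. If $Y\subseteq S_\sigma$ and $v$ is foreign, use the *special* label $h(w_C^-)$ or $h(w_C^+)$, according to whether $v$ precedes or follows copy $\sigma_C$. Otherwise use $h(u)$.

Let $b$ be foreign. Within $S_\sigma+b$, a set ending in $b$ is labeled with the height of the neighbor on the side of $b$. Every other set is labeled with the seed height of its last element. Thus $b$ imitates that neighbor, and ALG returns $S_\sigma$ by Lemma 1.

Only special labels depend on $\sigma$. If a special label of $Y+v$ is not idle, then $\pi(Y)\setminus C$ is a key of $C$.

Below, an *interval* is $I=(s,s']$ with $1\le s<s'<H_L$. Its *weight* is the total size of the clusters with height in $I$.

**Lemma 4.** Every interval $I$ has weight at least $|I|-3$.

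*Proof.* Every cluster has a key. For a cluster containing $1$, the empty set works. If another cluster had none, make it the only active cluster. Then $f$ would be independent of $\sigma$, although ALG returns $S_\sigma$.

Now apply (2), with $t=s$, to the first cluster higher than $s'$. ∎

**Lemma 5.** Let $c=d+2$ and $r\ge1$. Every interval $I$ contains a collection of at most $cr$ clusters of total size at least $|I|-7r$.

*Proof.* Assume $|I|\ge4$. Activate the clusters in $I$ and choose $\sigma$ uniformly. Put $s_0=s$. Let $s_t$ be the maximum of $s_{t-1}$ and the heights of those active clusters that have a key meeting fewer than $c$ clusters higher than $s_{t-1}$.

Define $f^t$ by using special labels only at clusters of height at most $s_t$, and $h(u)$ in their place elsewhere. It depends only on the coordinates of $\sigma$ up to that height. Simulate ALG, within its query budget, answering round $t$ with $f^t$. The queries of round $t$ are then independent of the coordinates above $s_{t-1}$.

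Suppose such a query $X$ has $f(X)\ne f^t(X)$. Then $X$ is small, and one of its initial segments $Y+v$ has a non-idle special label above height $s_t$. Hence $Y\subseteq S_\sigma$, and $Y$ meets at least $c$ active clusters above $s_{t-1}$. For a given segment this has probability at most $k^{-c}$. The simulation therefore differs from the real run with probability at most $k^d(k+1)k^{-c}\le2/k$.

If an active cluster were higher than $s_r$, the simulation would output its correct copy with probability at most $1/k$. This is impossible, because the real run is always correct. By Lemma 4, $s_r>s'-4$.

Whenever $s_t>s_{t-1}$, (2) gives fewer than $c$ clusters in $(s_{t-1},s_t]$ of total size at least $s_t-s_{t-1}-3$. Summing gives at least $|I|-4-3r\ge|I|-7r$. ∎

*Proof of Theorem 1.* Assume $r\ge1$. Fix a large integer $M$ and put $\ell_i=M(Mcr)^i$. We claim that intervals of length $\ell_i$ have weight at least $\delta_i\ell_i$, where
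$$\delta_0=1-3/M,\qquad\delta_i=1-7/M+(1-1/M)\delta_{i-1}.$$
Lemma 4 is the case $i=0$. For $i\ge1$, split the interval into $Mcr$ pieces of length $\ell_{i-1}$. The clusters from Lemma 5 have total size at least $(1-7/M)\ell_i$ and lie in at most $cr$ pieces. Apply induction to the remaining pieces.

As $M\to\infty$, we have $\delta_p\to p+1$. Choose $M$ with $\alpha\delta_p>1$. Packing intervals of length $\ell_p$ on both sides and using (1) gives
$$k\ge|S|\ge\delta_p(\alpha k-4-2\ell_p).$$
Thus $\ell_p=\Omega(k)$, and $r=\Omega(k^{1/p})$. ∎

## 4 A Linear Bound for Every Constant Ratio

**Motivation.** Below ratio $1/2$, an algorithm can afford large clusters that bypass much of the ladder. Do they really save more than a constant factor in adaptivity?

**Theorem 2.** Let $d\ge1$ be an integer. Suppose a deterministic order-based algorithm is consistent and has ratio $\alpha$ on all finite instances. If it makes at most $k^d$ queries in $r$ rounds on instances with at most $k^5$ elements, then
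$$r+1\ge k\cdot2^{-O(d^2\log^2(2/\alpha))}.$$
In particular, $r=\Omega(k)$ for constant $\alpha$ and $d$.

**Overview of Proof.** In Section 3, any key of a cluster could reveal its hidden copy. We now use a much larger seed, in which the position of each cluster is explained by just one key. This lets us embed a circuit of random tables that ALG must evaluate. Condition (2) makes that circuit sequential.

### 4.1 A Generic Seed

**Description.** Put $\eta=\gamma/3$ and $J=1+k+2^{k+1}(2k/\eta+1)$. Choose a large integer $a=a(k)$, and then a sufficiently large integer $\rho_0$. Let $\rho_{i+1}=\rho_i^a$ and $D=\rho_{J+1}$. Define
$$L=\{1,\dots,3kD/\eta\},\qquad h(v)=\min\{\eta(1/2+v/D),\,2k\},\qquad x(v)=h(v)/\eta.$$

Independently give each small set $X$ two uniform *offsets* $\theta_{X,0},\theta_{X,1}\in[0,1)$ and a uniform *option* $(\kappa,\zeta)\in\{0,1\}\times\{-1,0,1\}$. If $Y+v$ has last element $v$ and option $(\kappa,\zeta)$, its label is
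$$\lambda(Y+v)=\eta\big(\lfloor x(v)+\theta_{Y,\kappa}\rfloor+\zeta\big).$$
A *threshold* of $Y$ is a position $v$ at which one of its two floors is larger than at $v-1$. Each set has at most $2(2k/\eta+1)$ thresholds.

For $\rho\in\{\rho_0,\dots,\rho_{J-1}\}$, let $V_0=\{1,\dots,J\rho\}$. Obtain $V_{t+1}$ from $V_t$ by adding all positions within $J\rho$ of a threshold of a small subset of $V_t$. The small subsets of $V_k$ have at most $\rho^\beta$ offsets in total, for some $\beta=\beta(k)$. Put $\delta=\rho^{-3\beta}$.

**Lemma 6.** The seed can be fixed so that the following hold for each of these $\rho$.

- **(Separation)** The offsets of the small subsets of $V_k$ are at distance at least $\delta$, modulo $1$, from each other and from $0$.
- **(Richness)** Let $Z\subseteq L$ have size at most $k$, and let $W\subseteq L\setminus Z$ be an interval of $\rho^a$ positions. Prescribe an option for each $X\subseteq Z$. Then there is $w\in W$ such that every $X+w$ has its prescribed option and has *extreme* offsets: $\theta_{X+w,0}<\delta/2$ and $\theta_{X+w,1}\ge1-\delta/2$.

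*Proof.* Reveal offsets as the sets $V_t$ grow. Each is uniform given the previous ones, so separation fails with probability $O(\delta\rho^{2\beta})$.

For richness, different $w\in W$ involve disjoint random variables. Each succeeds with probability at least $(\delta^2/24)^{2^k}\ge\rho^{1-a}$, for large $a$. One requirement therefore fails with probability at most $e^{-\rho}$. For fixed $k$ and $a$, the number of requirements is polynomial in $\rho_0$. The total failure probability tends to $0$ as $\rho_0\to\infty$. ∎

Fix such a seed, which does not depend on ALG, and let $S$ be the output. Consider the points $0$, the elements of $S\cap L$, and the thresholds of all subsets of $S\cap L$. There are at most $J$ of them. So for some $\rho=\rho_i$ with $i<J$, no gap between consecutive points lies in $(\rho,\rho^a]$.

Cut at the gaps larger than $\rho^a$. The resulting groups span intervals, called *blocks*, of diameter at most $J\rho$. The *windows* of a block are the $\rho^a$ positions on either side; they contain none of the points. Our parameters ensure that $(J\rho+2)/D<\delta/2$, and that $x$ varies by less than $1/4$ over a block and its windows.

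The clusters are the nonempty intersections of $S$ with blocks. We use four terms for them.

- The *root* is the cluster in the block of $0$, if there is one.
- A set $Y$ *pins* a non-root cluster $C$ if it is a key of $C$ and has a threshold in the block of $C$.
- Recursively, a cluster is *derived* if it is the root or is pinned by a set contained in derived clusters.
- The *default label* of a set ending in $C$, or in a copy of $C$, is $\eta$ times an integer nearest to $x(\min C)$, fixed once for $C$.

Default labels and seed labels of sets ending in $C$ are within $\gamma$ of $y(C)$, so both may be used in blow-ups.

All derived clusters lie in $V_k$. At a threshold $v$ caused by an offset $\theta$, the number $x(v)+\theta$ is within $1/D$ of an integer. Separation, together with $x\approx1/2$ on the root, gives two facts.

- **(F1)** On a derived cluster, $x$ is at distance at least $\delta/2$ from the integers.
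- **(F2)** At most one set contained in derived clusters pins a given cluster.

### 4.2 Every Cluster Has One Pin

**Lemma 7.** Consider a blow-up in which subsets of $S_\sigma$ have their seed labels. Let $b$ be a foreign element in a copy of a non-root cluster $C$. Suppose that every $X\subseteq(S_\sigma\setminus R)+b$ containing $b$ either has its default label, or has the label $\lambda(\pi(X))$, has no other element in a copy of $C$, and satisfies one of the following:

(a) $X$ ends in a copy of a derived cluster other than $C$;

(b) $X$ ends in $b$, and $\pi(X-b)$ does not pin $C$.

Then $b$ imitates an element of $L\setminus S$.

*Proof.* If $y(C)>k+3$, take the neighbor $w$ of $C$ on the side of $b$, which exists by Lemma 3. All relevant labels of sets containing $b$ or $w$ are idle, so $b$ imitates $w$.

Otherwise, apply richness to $Z=S\cap L$ and the window on the side of $b$. For each $X$ we prescribe the option of $\pi(X-b)+w$ as follows.

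*Default label.* If $w$ is last, both floors are constant on the window. If another element $v$ is last, a suitable extreme offset rounds $x(v)$ to a nearest integer. In either case the floor is known in advance and is within $1$ of the default integer. Choose $\zeta$ to correct it.

*Case (a).* Let $v$ be the last element of $\pi(X)$. The required label lies in $\eta(\lfloor x(v)\rfloor+\{-1,0,1,2\})$. By (F1), the extreme offsets give the floors $\lfloor x(v)\rfloor$ and $\lfloor x(v)\rfloor+1$. So some option gives this label.

*Case (b).* Put $Y=\pi(X-b)$. If $Y$ is not a key of $C$, the label is idle in both instances. Otherwise $Y$ has no threshold in the block or its windows. Its floors agree at $w$ and $\pi(b)$, so prescribe the option of $\pi(X)$.

All corresponding labels now agree or are idle in both instances. By Lemma 2, all values agree. ∎

**Lemma 8.** Every cluster is derived. Every non-root cluster $C$ is pinned by exactly one set $Y_C$.

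*Proof.* Suppose some cluster is not derived. Make a red and a blue copy of every such cluster, and one uncolored copy of each derived cluster. Give sets containing both colors their default labels. Give every other set $X$ the label $\lambda(\pi(X))$.

Choose all the red copies, and let $b$ be blue. A set in Lemma 7 that does not contain both colors consists of $b$ and elements of derived clusters. It satisfies (a) or (b), since the cluster of $b$ is not derived. By Lemmas 7 and 1, ALG returns the red choice. By the same argument it returns the blue choice, a contradiction. Uniqueness follows from (F2). ∎

### 4.3 Embedding Random Tables

Make $m=k^4$ copies of each non-root cluster and one of the root. The blow-up has at most $k^5$ elements. The *parents* of a non-root cluster $C$ are the non-root clusters meeting $Y_C$. Call this set $P_C$, and direct an edge from each parent to $C$.

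Given tables $\Phi_C:[m]^{P_C}\to[m]$, define $\sigma$ recursively by
$$\sigma_C=\Phi_C(\sigma|_{P_C}).$$
Give a set $X$ its default label in two situations:

- $X$ meets two copies of one cluster.
- It does not, its last element $v$ is in copy $i$ of a non-root cluster $C$, and $\pi(X-v)=Y_C$, but $i$ differs from the value of $\Phi_C$ at the copies met by $X-v$.

Otherwise give $X$ the label $\lambda(\pi(X))$.

Subsets of $S_\sigma$ keep their seed labels. For a foreign $b$ in a copy of $C$, the first rule covers the sets that also meet copy $\sigma_C$. The second covers the set consisting of $b$ and the copy of $Y_C$ in $S_\sigma$. By Lemma 8, all remaining sets satisfy (a) or (b). Hence ALG returns $S_\sigma$.

A value query can be answered by reading at most $k+1$ table entries in parallel. Add a final round that reads the *true entries* $\Phi_C(\sigma|_{P_C})$. We obtain a procedure that reads at most $Q=k^{d+2}$ entries in $r+1$ rounds, including every true entry. Let $T(C)$ be the first round in which it reads the true entry of $C$.

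Labeling a graph with random tables is standard in work on pebbling [1, 10]. Here the values have only $O(\log k)$ bits, so the procedure can guess several at once. The next lemma limits this.

**Lemma 9.** Let $c=d+5$. For some choice of tables, no cluster $C$ admits $c$ vertex-disjoint directed paths that end in $P_C$ and start at clusters $E$ with $T(E)\ge T(C)$.

*Proof.* Fix $C$ and a set $U$ of $c$ clusters joined to $P_C$ by disjoint paths. Draw uniform tables $\Phi$ and an independent uniform $z\in[m]^U$. Compute $\sigma$ from $\Phi$, except that $\sigma_E=z_E$ for $E\in U$. Overwrite the entries $\Phi_E(\sigma|_{P_E})$, for $E\in U$, with these values. The resulting tables $\Phi'$ are uniform and have solution $\sigma$.

Suppose the run on $\Phi'$ has $T(E)\ge T(C)$ for all $E\in U$. It reads no overwritten entry before round $T(C)$, so the run on $\Phi$ makes the same reads in that round. Thus $\sigma|_{P_C}$ belongs to a list of at most $Q$ vectors determined by $\Phi$ alone. By Cauchy–Schwarz, this has probability at most
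$$\sqrt{Q\cdot\Pr[\sigma|_{P_C}=\sigma'|_{P_C}]},$$
where $\sigma'$ is computed from the same $\Phi$ and an independent $z'$.

If $\sigma$ and $\sigma'$ agree on $P_C$, each path has a first cluster where they agree. There are at most $k^c$ choices of these clusters. Expose all clusters in order. Agreement at a chosen cluster requires equality of two independent coordinates of $z,z'$, or of two distinct entries of a fresh table. Each has conditional probability $1/m$. The collision probability is therefore at most $(k/m)^c=k^{-3c}$.

A union bound over $C$ and $U$ gives $k^{c+1}\sqrt{Qk^{-3c}}=k^{-1/2}<1$. ∎

### 4.4 From Disjoint Paths to Rounds

We need one combinatorial lemma, proved in Appendix A.

**Lemma 10.** Let $\Gamma$ lie in an interval of $\nu$ integers, and let $T:\Gamma\to\mathbb R$ take at most $r$ values. The *scales* of $j\in\Gamma$ are the numbers $\lfloor\log_2(j-i)\rfloor$ for $i\in\Gamma$ with $i<j$ and $T(i)\ge T(j)$. If every $j$ has at most $s$ scales, then $|\Gamma|\le A_s\sqrt{r\nu}$, where $A_s=2^{O(s^2)}$.

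*Proof of Theorem 2.* We may assume $\alpha k\ge100$ and $H_L\ge H_R$. Fix the tables from Lemma 9. Put $\nu=\lfloor H_L/4\rfloor-1$, so that $\nu\ge\alpha k/10$ by (1). For $1\le j\le\nu$, let *cell* $j$ consist of the clusters with height in $(4j,4j+4]$.

By (2), a cluster of height at least $5$ has a parent less than $4$ below it. Following such parents from any cluster visits every lower cell. In particular, all cells are nonempty. Let $C_j$ minimize $T$ in cell $j$, and put $T_j=T(C_j)$.

Let $B$ be a power of two in $[20/\alpha,40/\alpha)$. Call $j$ *good* if, for all $1\le\ell\le j$, cells $j-\ell+1,\dots,j$ hold at most $B\ell$ elements of $S$. Working from the right, cover the other indices by disjoint intervals violating this bound. Their total length is at most $k/B\le\nu/2$. So at least $\nu/2$ indices are good.

Let $j$ be good and $B\ell<j$. By (2), the parents of $C_j$ in cells after $j-B\ell$ hold at least $4B\ell-7>B\ell$ elements. Hence
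$$C_j\text{ has a parent in a cell }i\text{ with }\ell\le j-i<B\ell.\tag{3}$$

Put $\Delta_0=0$. Suppose there were distances $\Delta_1,\dots,\Delta_c<j$ with
$$\Delta_t\ge B(\Delta_{t-1}+1)\qquad\text{and}\qquad T_{j-\Delta_t}\ge T_j.$$
For each $t$, apply (3) with $\ell=\Delta_{t-1}+1$, and descend from that parent to cell $j-\Delta_t$. This path uses only cells at distances in $(\Delta_{t-1},\Delta_t]$ from $j$. The $c$ paths are disjoint, and each starts at a cluster with $T\ge T_j$. This contradicts Lemma 9.

Choosing the $\Delta_t$ greedily thus covers all distances $\Delta$ with $T_{j-\Delta}\ge T_j$ by $[1,B)$ and fewer than $c$ intervals $[\Delta_t,2B\Delta_t)$. So each good index has at most $s=c(\log_2B+2)$ scales. Lemma 10, applied to the good indices, gives
$$\nu/2\le A_s\sqrt{(r+1)\nu}.$$
Therefore $r+1\ge\alpha k/(40A_s^2)$, as claimed. ∎

## 5 The Role of the Random Vector q

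**Motivation.** Which features of $\mathbf q$ allow LAG to escape these bounds?

**Corollary 3.** Theorems 1 and 2 also hold for the following algorithms. In each case the ratio is in expectation, while consistency and the query and round bounds hold for every random string.

1. Randomized order-based algorithms.
2. Algorithms that read distinct names in $\mathbb N$, meet the hypotheses under every naming, and draw their random string from a finite distribution depending only on $k$. This includes deterministic algorithms.

*Proof.* For part 1, the ratio is used only on the seed, which does not depend on the algorithm. Fix a random string that attains the ratio there.

For part 2, we use the standard reduction to order invariance, as in [12]. For fixed $k$, the proofs involve a finite family of ordered instances: the seed, its possible blow-ups, and their restrictions. Ramsey's theorem gives an infinite set of names such that, for each of these instances and each random string, all increasing namings from that set yield the same output positions.

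Name every input list with an initial segment of that set. This defines an order-based algorithm with the same ratio and complexity. It is consistent on the finite family, which is all that the proofs use. ∎

Randomness attached to the elements themselves does suffice, even when Property 1 must hold with no exception for failure. Appendix B verifies this for a simplified form of LAG.

**Proposition 4.** Given $n$ and shared random permutations $\mathbf q$ of $\mathcal N$, there is an algorithm with expected ratio $1/6$ that, for every $\mathbf q$, is consistent and makes polynomially many queries in $O(\log k\log n)$ rounds.

## 6 Conclusion

Among deterministic order-based algorithms that make polynomially many queries and are consistent with a constant ratio on all instances, GREEDY has optimal adaptivity up to a constant factor. No such algorithm can replace LAG in R-DASH or G-DASH while keeping sublinear adaptivity.

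Three limitations remain. The bounds concern subroutines with Property 1, not arbitrary MapReduce algorithms or weaker forms of consistency. They do not cover algorithms that exploit names from a bounded range, such as $\{1,\dots,\mathrm{poly}(k)\}$. Finally, Theorem 2 uses correctness on a very large seed. For ratios at most $1/2$, with correctness only on ground sets of polynomial size, we prove only the polynomial bound of Theorem 1.

## A Proof of Lemma 10

We use induction on $s$, together with the sparse-family and maximal-function argument from harmonic analysis. Take $r$ to be the number of values attained, so that $r\le\nu$. If $s=0$, then $T$ is strictly increasing and $|\Gamma|\le r\le\sqrt{r\nu}$.

Let $s\ge1$. For each attained value $t$, let $z(t)$ be the first point of $\Gamma$ with $T\ge t$. Let $Z$ be the set of these points, and put $\mu(I)=|\{t:z(t)\in I\}|$. The *lag* of $j$ is $j-z(T(j))$. At most $2^{s+1}r$ points have lag below $2^{s+1}$.

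Every other point has lag in $[2^i,2^{i+1})$ for some $i\ge s+1$. Assign it to the dyadic interval $W$ of length $2^i$ containing it. Let $\Gamma_W$ be the set of points assigned to $W$, and let $W^*$ be $W$ together with the $2|W|$ preceding integers.

Restricting to $\Gamma_W$ removes scale $i$ from each of its points. Moreover, $T$ takes at most $\mu(W^*)$ values there. By induction,
$$|\Gamma_W|\le A_{s-1}\sqrt{\mu(W^*)\,|W|}.\tag{4}$$

For each nonempty $\Gamma_W$, pick $j\in\Gamma_W$. Since $i$ is a scale of $j$, some $i'\in\{i-s,\dots,i-1\}$ is not. The interval
$$\{u:2^{i'}\le j-u<2^{i'+1}\}$$
lies strictly between $z(T(j))$ and $j$. It avoids $Z$, because every point of $Z$ after $z(T(j))$ has $T>T(j)$. Let $E_W\subseteq W^*$ be its right half. Then $|E_W|\ge2^{-s-1}|W|$.

For $u\in E_W$, the distance to the preceding point of $Z$ lies in $[2^{i-s-1},2^{i+1})$. Given $u$, this leaves at most $s+2$ choices of $i$, and at most three intervals $W$ for each. So $u$ lies in at most $3(s+2)$ sets $E_W$.

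Let $M(u)$ be the maximum of $\mu(I)/|I|$ over intervals $I\ni u$. A finite family of intervals has a subcover of overlap at most two, so $|\{u:M(u)\ge\tau\}|\le2r/\tau$. The $\ell$-th largest value of $M$ is thus at most $2r/\ell$. Summing over the $\nu$ ambient integers gives $\sum_u\sqrt{M(u)}\le2\sqrt{2r\nu}$.

Since $\mu(W^*)\le3|W|M(u)$ for $u\in E_W$,
$$\sum_{W:\,\Gamma_W\ne\emptyset}\sqrt{\mu(W^*)|W|}\le2^{s+1}\sum_W\sum_{u\in E_W}\sqrt{3M(u)}=O(s2^s)\sqrt{r\nu}.$$
With (4), we may take $A_s=O(s2^s)A_{s-1}$. Hence $A_s=2^{O(s^2)}$. ∎

## B Proof of Proposition 4

**Description.** On input $A$, start $S$ with the earliest element of largest singleton value $\Delta$. For $\tau=\Delta,\Delta/2,\dots$, ending at the first value at most $\Delta/k$, run a fixed number $O(\log n)$ of phases. Stop whenever $|S|=k$.

A phase takes the set $V$ of unselected elements with marginal gain at least $\tau$. It appends them to $S$ in the order of a fresh permutation from $\mathbf q$. An element is *bad* if its gain when appended is below $\tau$. The phase ends when $V$ is exhausted or half of the elements it has appended are bad. Querying all prefixes in parallel implements a phase in two rounds.

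**Consistency.** Each step selects the first eligible element, or finds that none exists. The eligibility and rank of an element depend only on that element, $\mathbf q$ and the history of selections. If the runs on $A$ and $A\cup B$ diverge, the latter first does so by selecting some $b\in B$. The run on $A+b$ then selects $b$ as well. This proves Property 1.

**Ratio.** While at least $7|V|/8$ unselected elements retain gain at least $\tau$, the next element is bad with probability at most $1/8$. The first element is not bad. By the gambler's ruin bound, bad elements catch up during this period with probability at most $1/7$.

So with probability at least $6/7$, a phase fills $S$ or shrinks $V$ to at most $7/8$ of its size. With $O(\log n)$ phases per threshold, every completed threshold ends with $V=\emptyset$, with overall probability at least $5/6$.

Assume this event. If $S$ fills at threshold $\tau$, then $f(S)\ge k\tau/2$ and all remaining gains are at most $2\tau$. Thus $\mathrm{OPT}\le f(S)+2k\tau\le5f(S)$. Otherwise all final gains are at most $\Delta/k$, and $\mathrm{OPT}\le2f(S)$. The expected ratio is at least $1/6$. ∎
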